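\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\td}{\mathrm{td}}
\newcommand{\tar}{\mathrm{tar}}
\newcommand{\full}{\mathrm{full}}

\title{Geometrically Averaged Targets and the Optimal Rate of\\ Linear Temporal-Difference Learning}
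\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of expected temporal-difference (TD) updates needed to evaluate a
policy with linear features depends on the discount factor $\gamma$ and on the
condition number $\kappa$ of the feature covariance. Existing upper and lower
bounds agree only for bounded $\kappa$. We show that the minimax linear rate is
exactly
\[
\frac{(1+\gamma)\sqrt\kappa-(1-\gamma)}{(1+\gamma)\sqrt\kappa+(1-\gamma)}.
\]
It is attained by a momentum method whose target parameter is built from
geometric averages of the iterates. No randomized first-order method is faster,
even with the transposed products used by gradient TD. We also show that this
rate is out of reach when the target must equal the online parameter. The
optimal complexity then grows as $\kappa^\nu$ instead of $\sqrt\kappa$, where
$\nu=\pi/(2\pi-2\arcsin\gamma)$ exceeds $1/2$ and tends to one as
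$\gamma\uparrow1$. All results concern exact expected updates.
\end{abstract}

\section{Introduction}

Temporal-difference (TD) learning~\citep{sutton1988} is the basic method for
policy evaluation in reinforcement learning. With linear features and on-policy
sampling, it converges to the solution of a projected Bellman
equation~\citep{tvr1997}. Even without sampling noise, it is slowed by a long
horizon $(1-\gamma)^{-1}$ and by a large condition number $\kappa$ of the feature
covariance. Each effect alone is well understood. For least squares, which is
the case $\gamma=0$, the optimal rate is
$\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$~\citep{nemirovsky1992}. For orthonormal
features, projected value iteration has rate $\gamma$.

What is the optimal rate when both effects are present? \citet{li2023} posed the
problem of finding the oracle complexity of policy evaluation with linear
function approximation. They proved a lower bound of order
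$(1-\gamma)^{-1}\log(1/\epsilon)$ for linear-span methods. Their accelerated
algorithm matches it for well-conditioned features, and in general leaves a gap
of a factor $\kappa$. A related question concerns target
networks~\citep{mnih2015,leehe2019}. They are known to help stability, but to
our knowledge it has not been shown that a target permits a rate that no
target-free method can reach.

Our starting point is the work of \citet{lee2026}. To study stability in linear
Q-learning, that paper averages the hard-target maps of all periods $m$ with
weights $(1-\lambda)\lambda^{m-1}$. The average applies a resolvent of the
feature covariance to the Bellman residual and leaves the fixed point unchanged.
We use this idea for acceleration. If the steps inside a period carry momentum,
the average is again a resolvent, and a mean period of order $\sqrt\kappa$
suffices to undo the conditioning. Carrying out the averaging recursively, at
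every step, gives a single-loop method. We call it \emph{geometrically averaged
target TD} (GAT-TD).

The main contribution is an answer to both questions. Let
\begin{equation}
\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\qquad
r:=\frac{\gamma+\rho}{1+\gamma\rho}
=\frac{(1+\gamma)\sqrt\kappa-(1-\gamma)}{(1+\gamma)\sqrt\kappa+(1-\gamma)}.
\label{eq:rates}
\end{equation}
After $k$ updates, GAT-TD has relative error at most $\sqrt{2+2/\gamma}\,r^k$
(\Cref{thm:upper}). Every randomized first-order method has worst-case relative
error at least $r^k$ (\Cref{thm:lower}). For $\gamma\geq1/2$ and
$\epsilon\leq1/(2\kappa)$, the number of updates needed for relative error
$\epsilon$ is
\[
\Theta\Bigl(\frac{\sqrt\kappa}{1-\gamma}\log\frac1\epsilon\Bigr)
\ \text{with a target},
\qquad
\Theta\Bigl(\frac{\kappa^{\nu}}{1-\gamma}\log\frac1\epsilon\Bigr)
\ \text{without one},
\]
with universal constants (\Cref{cor:complexity}). The exponent
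$\nu=\pi/(2\pi-2\arcsin\gamma)$ is about $0.78$ for $\gamma=0.9$ and about
$0.92$ for $\gamma=0.99$. The second bound covers every step-size schedule and
every momentum, extrapolation, Anderson or Krylov scheme applied to the ordinary
TD residual.

\section{Related Works}

Finite-time bounds for linear TD were given by \citet{bhandari2018}, and
operator extrapolation was applied to it by \citet{kotsalis2022} and
\citet{li2023}. The last of these is the closest predecessor on complexity. We
use the same stationary-distribution norm. Their lower bound is tabular and does
not involve $\kappa$, whereas ours has the exact rate in both parameters and
needs no span assumption. Lower bounds for tabular value iteration in the
maximum norm appear in \citet{goyal2023} and \citet{leeryu2023}.

Target updates with several inner gradient steps were analyzed by
\citet{leehe2019}, \citet{fellows2023} and \citet{asadi2023}. \citet{wu2025}
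describe a frozen target as a polynomial preconditioner. \citet{dorazio2026}
optimize the number of inner gradient steps. In their bound, several steps are
worthwhile only when refreshing the target has a setup cost. The geometric
average over periods, its resolvent form, and its implementation by a sampled
period are due to \citet{lee2026}, who does not consider oracle complexity.

Inner--outer iterations are classical~\citep{golub1988}. Solving each step of
projected value iteration by Chebyshev iteration, to relative accuracy of order
$1-\gamma$, already gives a $\sqrt\kappa$ upper bound with an extra factor
$\log(2/(1-\gamma))$. Our upper bounds remove that factor and attain the exact
rate.

Several tools come from elsewhere. Random durations prevent resonance in
Hamiltonian methods~\citep{bourabee2017,fu2025}, and we use them in the same way.
Exponentially weighted gain estimates are standard in the control-theoretic
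analysis of algorithms~\citep{lessard2016}. Reductions from randomized methods to
block Krylov methods were developed by \citet{chewi2023}, and
\citet{derezinski2026} prove randomized lower bounds for general linear systems.
We need a reduction for several matrices and prove one directly. The description
of polynomial iterations by a Green function goes back at least to
\citet{eiermann1983}. See \citet{azizian2020} for its use in games and
\citet{bgt2005} for related conformal-map estimates.

\section{Preliminaries and Oracle Model}

\subsection{Notation}

For $G\succ0$, we write $\|x\|_G^2=x^*Gx$. The open unit disc is $\D$. We
identify $\C^n$ with $\R^{2n}$. A complex diagonal matrix is then a real
block-diagonal matrix, whose transpose corresponds to complex conjugation. The
Chebyshev polynomials are defined by $C_m(\cos\omega)=\cos m\omega$.

\subsection{Policy Evaluation with Linear Function Approximation}

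Fix $\gamma\in(0,1)$ and $0<\mu<L$, and put $\kappa=L/\mu$. An \emph{instance}
consists of a finite irreducible aperiodic Markov chain with transition matrix
$P$, a reward vector $R$, and a feature matrix $\Phi$ with rows $\phi(s)^\top$,
where $\phi(s)\in\R^p$. The number of states and the dimension $p$ are
arbitrary. Let $D$ be the diagonal matrix of the stationary distribution, and
define
\[
G:=\Phi^\top D\Phi,\qquad B:=\Phi^\top DP\Phi,\qquad
b:=\Phi^\top DR,\qquad A:=G-\gamma B.
\]
\begin{assumption}
Every instance satisfies $\mu I\preceq G\preceq LI$.
\end{assumption}
The projected value iteration map is $T\theta:=G^{-1}(b+\gamma B\theta)$. The
expected TD update with online parameter $\theta$ and target parameter
$\bar\theta$ is
\begin{equation}
g(\theta;\bar\theta):=\Phi^\top D(R+\gamma P\Phi\bar\theta-\Phi\theta)
=G(T\bar\theta-\theta).
\label{eq:residual}
\end{equation}
Errors are measured by $\|\theta\|_G=\|\Phi\theta\|_D$. We recall the contraction
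property of \citet{tvr1997}.

\begin{lemma}
\label{lem:contraction}
For all $v,w\in\C^p$, $|v^*Bw|\leq\|v\|_G\|w\|_G$. Hence $T$ has a unique fixed
point $\theta^\star=A^{-1}b$, and
\begin{equation}
\|T\theta-\theta^\star\|_G\leq\gamma\|\theta-\theta^\star\|_G,
\qquad\theta\in\R^p.
\label{eq:contraction}
\end{equation}
\end{lemma}
\begin{proof}
For a stationary transition $(s,s')$, we have
$v^*Bw=\E[(v^*\phi(s))(\phi(s')^\top w)]$. Both states have the stationary law,
so the first claim is the Cauchy--Schwarz inequality. Taking $v=G^{-1}Bw$ gives
$\|G^{-1}Bw\|_G\leq\|w\|_G$.
\end{proof}

\subsection{Oracles and Minimax Errors}

We compare three oracles:
\[
\td:\ \theta\mapsto g(\theta;\theta),\qquad
\tar:\ (\theta,\bar\theta)\mapsto g(\theta;\bar\theta),\qquad
\full:\ \theta\mapsto(b,G\theta,B\theta,B^\top\theta).
\]
The first two cost the same, namely two inner products and one vector update per
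transition. The third also supports the expected updates of GTD2 and
TDC~\citep{sutton2009}.

\begin{definition}
A \emph{$k$-round method} for an oracle $o$ knows $\gamma,\mu,L,p$. It submits
at most $J$ simultaneous queries in each of $k$ rounds, where $J$ does not depend
on the instance, and then returns $\widehat\theta$. The queries and the output
are arbitrary measurable functions of earlier answers and a random seed. The
minimax error and the oracle complexity are
\[
\mathcal E_k^o:=\inf_{\text{methods}}\
\sup_{\text{instances with }\theta^\star\neq0}
\frac{\E\|\widehat\theta-\theta^\star\|_G}{\|\theta^\star\|_G},
\qquad
N^o(\epsilon):=\min\{k\geq1:\mathcal E_k^o\leq\epsilon\}.
\]
\end{definition}
Two simultaneous full queries answer one target query, so
$\mathcal E_k^\full\leq\mathcal E_k^\tar\leq\mathcal E_k^\td$. Our upper bounds
use $J=1$, and our lower bounds allow every $J$. As usual for first-order
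complexity, the hard instances have dimension much larger than $k$. Methods that
form $p\times p$ matrices, such as least-squares TD, are outside the model.

\section{Geometrically Averaged Hard Targets with Momentum}
\label{sec:periods}

We first show how averaging over periods produces acceleration. Freeze a target
$\bar\theta$ and run the undamped momentum recursion
\[
\vartheta_0=\bar\theta,\qquad
\vartheta_1=\vartheta_0+\frac2Lg(\vartheta_0;\bar\theta),\qquad
\vartheta_{j+1}=2\vartheta_j-\vartheta_{j-1}+\frac4Lg(\vartheta_j;\bar\theta).
\]
Define the period-$m$ boundary map by
$H_m(\bar\theta):=(\bar\theta+\vartheta_m)/2$. It costs $m$ target queries. The
next lemma is the momentum counterpart of the resolvent formula of
\citet{lee2026}. The main difference is that the identity is multiplied by
$(1-\lambda)^2$ instead of $1-\lambda$.

\begin{lemma}
\label{lem:resolvent}
We have $H_m(\bar\theta)=\bar\theta+W_m(T\bar\theta-\bar\theta)$, where
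$W_m:=\frac12[I-C_m(I-2G/L)]$ satisfies $0\preceq W_m\preceq I$. For
$0<\lambda<1$,
\[
\overline W_\lambda:=(1-\lambda)\sum_{m=1}^\infty\lambda^{m-1}W_m
=(1+\lambda)\bigl[(1-\lambda)^2LI+4\lambda G\bigr]^{-1}G.
\]
In particular, $\frac14I\preceq\overline W_\rho\preceq I$.
\end{lemma}
\begin{proof}
By \eqref{eq:residual}, the vectors $\vartheta_j-T\bar\theta$ obey the Chebyshev
recurrence in the matrix $I-2G/L$, whose spectrum lies in $[-1,1]$. This proves
the first claim. The generating function
$\sum_{m\geq0}\lambda^mC_m(x)=(1-\lambda x)/(1-2\lambda x+\lambda^2)$ gives
\[
1-(1-\lambda)\sum_{m\geq1}\lambda^{m-1}C_m(x)
=\frac{(1+\lambda)(1-x)}{(1-\lambda)^2+2\lambda(1-x)},
\]
which proves the formula. Finally, $(1-\rho)^2L=(1+\rho)^2\mu$. Every eigenvalue
of $\overline W_\rho$ is therefore at least
$(1+\rho)/((1+\rho)^2+4\rho)\geq1/(2+2\rho)\geq1/4$.
\end{proof}

Sampling the period turns the average into an algorithm.

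\begin{proposition}
\label{prop:sampled}
Let $m_0,m_1,\ldots$ be independent with $\mathbb P(m_n=m)=(1-\rho)\rho^{m-1}$,
and let $\bar\theta_{n+1}=H_{m_n}(\bar\theta_n)$. Then
$\E m_n=(\sqrt\kappa+1)/2$ and
\[
\E\|\bar\theta_n-\theta^\star\|_G^2
\leq4\Bigl(1-\frac{1-\gamma^2}4\Bigr)^n\|\bar\theta_0-\theta^\star\|_G^2.
\]
\end{proposition}
\begin{proof}
Put $M=G\overline W_\rho^{-1}$, so that $G\preceq M\preceq4G$. Condition on
$\bar\theta_n$ and work in an orthonormal eigenbasis of $G$. In one coordinate,
let $h,w,\bar w$ be the eigenvalues of $G,W_{m_n},\overline W_\rho$. Let $e$ and
$y$ be the coordinates of $\bar\theta_n-\theta^\star$ and
$T\bar\theta_n-\theta^\star$. Since $w\in[0,1]$, convexity gives
$\E((1-w)e+wy)^2\leq(1-\bar w)e^2+\bar wy^2$. Multiply by $h/\bar w$, sum over
coordinates, and apply \eqref{eq:contraction}:
\[
\E\bigl[\|\bar\theta_{n+1}-\theta^\star\|_M^2\mid\bar\theta_n\bigr]
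\leq\|\bar\theta_n-\theta^\star\|_M^2
-(1-\gamma^2)\|\bar\theta_n-\theta^\star\|_G^2.
\]
The comparison of $M$ with $G$ completes the proof.
\end{proof}

Thus $O(\sqrt\kappa(1-\gamma)^{-1}\log(2/\epsilon))$ queries suffice in
expectation, without knowledge of $\gamma$.

\begin{remark}
No single period can replace the geometric mixture. The map $H_1$ is ordinary TD
with step-size $1/L$. For $m\geq2$, take $\omega=\pi\lfloor m/2\rfloor/m$ and
$G=(L\sin^2\omega)I$, which is admissible if $\kappa\geq4/3$. Then
$W_m=\sin^2(m\omega)I=0$, and $H_m$ is the identity.
\end{remark}

\section{A Single-Loop Recursion with Rate \texorpdfstring{$r$}{r}}
\label{sec:single}

To obtain the exact rate, we keep the momentum and the geometric weights but
stop restarting. Throughout this section, $\lambda:=\rho r$.

\begin{algorithm}[H]
\caption{Geometrically Averaged Target TD (GAT-TD)}
\label{alg:gat}
\begin{algorithmic}[1]
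\REQUIRE Initial parameter $\theta_0$, the constants $\rho,r$ of
\eqref{eq:rates}, and $\lambda=\rho r$.
\STATE Set $\bar\theta_0=\theta_0$, and $x_j=\hat x_j=\tilde x_j=\theta_0$ for
$j\leq0$.
\FOR{$k=0,1,2,\ldots$}
\STATE Take a momentum step:
\[
x_{k+1}=x_k+r^2(x_k-x_{k-1})+\frac{1-r^2}{\sqrt{\mu L}}\,g(\theta_k;\bar\theta_k).
\]
\STATE Update two geometric averages:
\[
\hat x_{k+1}=\lambda\hat x_k+(1-\lambda)x_{k+1},\qquad
\tilde x_{k+1}=\lambda\tilde x_k+(1-\lambda)\hat x_{k+1}.
\]
\STATE Form the online and target parameters:
\[
\theta_{k+1}=x_{k+1}+\frac{2\gamma r}{1-r^2}(\hat x_{k+1}-\hat x_k),\qquad
\bar\theta_{k+1}=\tilde x_{k+1}+\frac{r^2}{1-r^2}(\tilde x_{k+1}-\tilde x_{k-1}).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method stores a constant number of vectors. Its output after $k$ queries is
the target $\bar\theta_k$.

\subsection{The Scalar Transfer Function}

The analysis diagonalizes $G$ and treats $T\bar\theta_k$ as an external input. It
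therefore does not require $G$ and $B$ to commute. From \eqref{eq:rates},
\begin{equation}
1-r^2=\frac{(1-\gamma^2)(1-\rho^2)}{(1+\gamma\rho)^2},\quad
1-\lambda=\frac{1-\rho^2}{1+\gamma\rho},\quad
r^2-\rho^2=\frac{\gamma(1-\rho^2)(\gamma+2\rho+\gamma\rho^2)}{(1+\gamma\rho)^2}.
\label{eq:identities}
\end{equation}
For $h\in(\mu,L)$, define the polynomials
\[
F(u):=\frac{(u+\rho)(1+\rho u)}{(1-\rho^2)\sqrt{\mu L}},\qquad
V(u):=(\gamma-u)(1-\gamma u),
\]
\[
\chi(u):=\frac{V(u)}h+(1+\gamma^2-2\gamma u)F(u).
\]
With the disc automorphism $u=(\eta-\rho)/(1-\rho\eta)$, put
\[
\Psi(\eta):=\frac{\gamma(1-u^2)F(u)}{\chi(u)},\qquad
\Xi(\eta):=\frac{(1-\gamma u)^2(F(u)-u/h)}{\chi(u)}.
\]

\begin{lemma}
\label{lem:lossless}
The functions $\Psi$ and $\Xi$ are analytic near $\overline\D$ and have real
Taylor coefficients. They satisfy $|\Psi|^2+|\Xi|^2=1$ on the unit circle, and
\[
\Psi(0)=0,\qquad\Psi(r)=\gamma,\qquad\Xi(0)=\rho/r.
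\]
\end{lemma}
\begin{proof}
Let $u=e^{i\omega}$. Then $V(u)/u=-|1-\gamma u|^2$, and
\[
f:=\frac{F(u)}u=\frac{|1+\rho u|^2}{(1-\rho^2)\sqrt{\mu L}}
\]
is positive. It equals $1/\mu$ at $\omega=0$ and $1/L$ at $\omega=\pi$. The
identity $u(1+\gamma^2-2\gamma u)=\gamma(1-u^2)-V(u)$ gives
\begin{equation}
\frac{\chi(u)}u=|1-\gamma u|^2\Bigl(f-\frac1h\Bigr)-2i\gamma f\sin\omega.
\label{eq:circle}
\end{equation}
This curve is real and positive at $\omega=0$, and real and negative at
$\omega=\pi$. It lies in the lower half-plane for $0<\omega<\pi$ and in the upper
half-plane for $\pi<\omega<2\pi$. Hence it avoids zero and has winding number
$-1$. By the argument principle, $\chi$ has no zero in $\overline\D$.

The moduli of the imaginary and real parts of \eqref{eq:circle} are the moduli
of the numerators of $\Psi$ and $\Xi$. This proves $|\Psi|^2+|\Xi|^2=1$. Finally,
$\eta=0$ corresponds to $u=-\rho$, where $F$ vanishes, and $\eta=r$ corresponds
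to $u=\gamma$, where $V$ vanishes. Substitution gives the three values.
\end{proof}

The next lemma identifies $\Psi(\eta)=\sum_{i\geq1}\psi_i\eta^i$ as the map from
the input to the target.

\begin{lemma}
\label{lem:transfer}
Run \Cref{alg:gat} on scalars from the initial value $e_0$, with
$g(\theta_j;\bar\theta_j)$ replaced by $g_j=h(y_j-\theta_j)$ for an arbitrary
real sequence $(y_j)_{j\geq0}$. Write $e_j=\bar\theta_j$, and set $y_j=e_j=e_0$
for $j<0$. Then
\[
\gamma e_j=\sum_{i\geq1}\psi_ir^iy_{j-i},\qquad j\in\mathbb Z.
\]
\end{lemma}
\begin{proof}
Let $X,\Theta,\bar\Theta,Y$ be the generating series, in a formal variable $q$,
of $x_j-e_0$, $\theta_j-e_0$, $e_j-e_0$ and $y_j-e_0$. Let
$\Gamma=\sum_{j\geq0}g_jq^j$. The algorithm reads
\[
X=\frac{(1-r^2)q\,\Gamma}{\sqrt{\mu L}\,(1-q)(1-r^2q)},\qquad
\Theta=\Bigl[1+\frac{2\gamma r(1-\lambda)(1-q)}{(1-r^2)(1-\lambda q)}\Bigr]X,
\]
\[
\bar\Theta=\frac{(1-\lambda)^2(1-r^2q^2)}{(1-r^2)(1-\lambda q)^2}X.
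\]
Put $\eta=rq$, so that $u=(rq-\rho)/(1-\lambda q)$. Then
\[
u+\rho=\frac{(1-\rho^2)rq}{1-\lambda q},\qquad
1+\rho u=\frac{1-\rho^2}{1-\lambda q},\qquad
1-u^2=\frac{(1-\rho^2)(1-r^2q^2)}{(1-\lambda q)^2},
\]
\[
\gamma-u=\frac{(\gamma+\rho)(1-q)}{1-\lambda q},\qquad
1-\gamma u=\frac{(1+\gamma\rho)(1-r^2q)}{1-\lambda q}.
\]
Together with \eqref{eq:identities}, these reduce the three relations to
\[
X=(1-\gamma^2)\frac FV\,\Gamma,\qquad
\Theta=\frac{1+\gamma^2-2\gamma u}{1-\gamma^2}X,\qquad
\bar\Theta=\frac{1-u^2}{1-\gamma^2}X.
\]
Since $\Gamma/h+\Theta=Y$, we obtain $\Gamma=VY/\chi$, and hence
$\gamma\bar\Theta=\Psi(rq)Y$. In coefficients,
$\gamma(e_j-e_0)=\sum_{i\geq1}\psi_ir^i(y_{j-i}-e_0)$ for every $j$. The terms in
$e_0$ cancel because $\Psi(r)=\gamma$.
\end{proof}

\subsection{Convergence Certificate}

The bound $|\Psi|\leq1$ controls weighted sums of errors. The next lemma uses
$\Xi$ to control a single error, which will give a constant that stays bounded
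as $\kappa$ grows.

\begin{lemma}
\label{lem:energy}
Let $(Y_j)_{j<k}$ be a real absolutely summable sequence, and let
$Z_j=\sum_{i\geq1}\psi_iY_{j-i}$ for $j\leq k$. Then
\[
Z_k^2\leq\bigl(1-\Xi(0)^2\bigr)\sum_{j<k}(Y_j^2-Z_j^2).
\]
\end{lemma}
\begin{proof}
Shift the indices so that $k=0$, and work in $L^2$ of the unit circle with
normalized measure. Put $Y=\sum_{j<0}Y_j\eta^j$. For $j\leq0$, $Z_j$ is the $j$th
Fourier coefficient of $\Psi Y$. Let $Z_+$ be the projection of $\Psi Y$ onto the
nonnegative frequencies. By Parseval's identity and \Cref{lem:lossless},
\[
\sum_{j<0}(Y_j^2-Z_j^2)=\|Y\|^2-\|\Psi Y\|^2+\|Z_+\|^2=\|\Xi Y\|^2+\|Z_+\|^2.
\]
Let $c=\Xi(0)$. The function $1-c\Xi$ has only nonnegative frequencies, so
\[
|Z_0|=\bigl|\langle Z_+,1-c\Xi\rangle+c\langle\Psi Y,\Xi\rangle\bigr|
\leq\|Z_+\|\,\|1-c\Xi\|+\|\Xi Y\|\,\|c\Psi\|.
\]
Now apply the Cauchy--Schwarz inequality in $\R^2$, using
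$\|1-c\Xi\|^2+\|c\Psi\|^2=1-2c^2+c^2=1-c^2$.
\end{proof}

\begin{theorem}
\label{thm:upper}
For every instance, every $\theta_0$ and every $k\geq0$, \Cref{alg:gat} satisfies
\[
\|\bar\theta_k-\theta^\star\|_G
\leq\sqrt{1+\rho^2+2\rho/\gamma}\;r^k\,\|\theta_0-\theta^\star\|_G.
\]
\end{theorem}
\begin{proof}
In the setting of \Cref{lem:transfer}, apply \Cref{lem:energy} to
$Y_j=r^{-j}y_j$ and $Z_j=\gamma r^{-j}e_j$. Since
$\sum_{j<0}r^{-2j}=r^2/(1-r^2)$,
\begin{equation}
\gamma^2r^{-2k}e_k^2\leq\Bigl(1-\frac{\rho^2}{r^2}\Bigr)
\Bigl[\frac{(1-\gamma^2)r^2}{1-r^2}e_0^2
+\sum_{j=0}^{k-1}r^{-2j}(y_j^2-\gamma^2e_j^2)\Bigr].
\label{eq:scalar}
\end{equation}
For fixed $e_0,y_0,\ldots,y_{k-1}$, each of $e_1,\ldots,e_k$ is a polynomial in
$h$. Hence \eqref{eq:scalar} also holds for $h=\mu$ and $h=L$.

Subtract $\theta^\star$ from all iterates of \Cref{alg:gat} and take an
orthonormal eigenbasis of $G$. By \eqref{eq:residual}, a coordinate with
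eigenvalue $h$ follows the scalar recursion, where $e_j$ and $y_j$ are the
coordinates of $\bar\theta_j-\theta^\star$ and $T\bar\theta_j-\theta^\star$.
Multiply \eqref{eq:scalar} by $h$ and sum over coordinates. The $j$th term of the
last sum becomes
\[
r^{-2j}\bigl(\|T\bar\theta_j-\theta^\star\|_G^2
-\gamma^2\|\bar\theta_j-\theta^\star\|_G^2\bigr),
\]
which is nonpositive by \eqref{eq:contraction}. Therefore
\[
\gamma^2r^{-2k}\|\bar\theta_k-\theta^\star\|_G^2
\leq\frac{(r^2-\rho^2)(1-\gamma^2)}{1-r^2}\|\theta_0-\theta^\star\|_G^2.
\]
By \eqref{eq:identities}, the fraction equals
$\gamma(\gamma+2\rho+\gamma\rho^2)$.
\end{proof}

\begin{remark}
\Cref{prop:sampled} and \Cref{thm:upper} use only the bounds on $G$, the identity
$g(\theta;\bar\theta)=G(T\bar\theta-\theta)$, and \eqref{eq:contraction}. The map
$T$ may be nonlinear. Both results therefore apply to linear Q-learning whenever
projected Q-value iteration contracts in $\|\cdot\|_G$, with its modulus in place
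of $\gamma$. This includes optimal stopping~\citep{tvr1999}.
\end{remark}

\section{The Matching Lower Bound}
\label{sec:lower}

The hard instances are built from random rotations of the plane.

\begin{lemma}
\label{lem:realization}
Let $(h_i,z_i)\in[\mu,L]\times\D$ for $i=1,\ldots,n$, let $v\in\C^n$, and let $U$
be a real orthogonal matrix of size $2n$. There is an instance with
\[
G=U^\top\diag(h_i)U,\qquad B=U^\top\diag(h_iz_i)U,\qquad b=U^\top v.
\]
\end{lemma}
\begin{proof}
Choose $\ell\geq3$ so large that every $\bar z_i$ is interior to the convex hull
of the $\ell$th roots of unity. There are then independent random roots
$\omega_i$, each with full support, such that $\E\omega_i=\bar z_i$. A state is
an $n$-tuple $s$ of $\ell$th roots of unity, and the next state is
$(\omega_is_i)_i$. All transition probabilities are positive, and the stationary
law is uniform.

Let $\phi(s)=(\sqrt{2h_i}\,s_i)_i\in\C^n$. Under the uniform law, the $s_i$ are
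independent and $\E s_i=\E s_i^2=0$. Thus $G=\diag(h_i)$. Since
$\E[\phi(s')\mid s]=\diag(\bar z_i)\phi(s)$, transposition gives
$B=\diag(h_iz_i)$. The reward $R(s)=\phi(s)^\top G^{-1}v$, computed in $\R^{2n}$,
gives $b=v$. Finally, keep this reward and replace $\phi$ by $U^\top\phi$.
\end{proof}

On these instances, the oracles act by multiplication. Call $h(1-\gamma z)$ the
\emph{symbol} of the oracle $\td$, and call $h$, $hz$, $h\bar z$ the symbols of
the oracle $\full$. For $o\in\{\td,\full\}$ and $k\geq1$, define
\[
E_k^o:=\inf_Q\ \max_{h\in[\mu,L],\ |z|\leq1}\bigl|1-h(1-\gamma z)Q\bigr|,
\]
where $Q$ ranges over real polynomials of total degree at most $k-1$ in the
symbols of $o$. The next proposition says that adaptivity, randomization and
parallel queries cannot improve on polynomials.

\begin{proposition}
\label{prop:reduction}
For $o\in\{\td,\full\}$ and $k\geq1$, we have $\mathcal E_k^o\geq E_k^o$.
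\end{proposition}

The proof is given in \Cref{app:reduction}. It remains to bound $E_k^\full$. We
do so on a closed curve along which all three symbols are Laurent polynomials of
degree one.

\begin{theorem}
\label{thm:lower}
For every $\gamma\in(0,1)$, $\kappa>1$ and $k\geq1$,
\[
r^k\leq\mathcal E_k^\full\leq\mathcal E_k^\tar\leq\sqrt{2+2/\gamma}\;r^k.
\]
\end{theorem}
\begin{proof}
The last inequality is \Cref{thm:upper} with $\theta_0=0$. For the first, put
$c=\mu/(1-\rho)^2=L/(1+\rho)^2$. For $|\zeta|=1$, define
\[
h=c\,|1-\rho\zeta|^2=c\,\frac{(1-\rho\zeta)(\zeta-\rho)}\zeta,
\qquad
z=\frac{1-\rho\zeta}{\zeta-\rho}.
\]
Then $h\in[\mu,L]$ and $|z|=1$. Moreover,
\[
hz=c\,\frac{(1-\rho\zeta)^2}\zeta,\qquad
h\bar z=c\,\frac{(\zeta-\rho)^2}\zeta,\qquad
h(1-\gamma z)=c(1+\gamma\rho)\frac{(1-\rho\zeta)(\zeta-r)}\zeta.
\]
For an admissible $Q$, the function $\zeta^{k-1}Q$ therefore agrees on the circle
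with a polynomial $\widetilde Q(\zeta)$. Hence
\[
\zeta^k\bigl[1-h(1-\gamma z)Q\bigr]
=\zeta^k-c(1+\gamma\rho)(1-\rho\zeta)(\zeta-r)\widetilde Q(\zeta).
\]
The right-hand side is a polynomial that equals $r^k$ at $\zeta=r\in\D$. By the
maximum principle, its modulus is at least $r^k$ somewhere on the circle. Thus
$E_k^\full\geq r^k$, and \Cref{prop:reduction} applies.
\end{proof}

\section{The Optimal Rate without a Target}
\label{sec:notarget}

The symbol of the oracle $\td$ has range
\[
\Omega:=\{w\in\C:\ |w-h|\leq\gamma h\text{ for some }h\in[\mu,L]\}.
\]
This set is compact and does not contain zero. It is convex, being the projection
of a convex set of pairs $(w,h)$. Let $\varphi$ map the exterior of $\Omega$
conformally onto the exterior of $\overline\D$, with $\varphi(\infty)=\infty$ and
$\varphi'(\infty)>0$. Put
\[
\tau:=\log|\varphi(0)|,\qquad K:=\frac\kappa{1-\gamma},\qquad
\nu:=\frac\pi{2\pi-2\arcsin\gamma}\in\Bigl(\frac12,1\Bigr).
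\]

\begin{lemma}
\label{lem:green}
We have $\dfrac1{12K^\nu}\leq\tau\leq\log\dfrac{K^\nu+1}{K^\nu-1}$.
\end{lemma}

The proof is given in \Cref{app:green}. We also need two published facts about
the Faber polynomial $\mathcal F_k$, the polynomial part of $\varphi^k$ at
infinity. They hold for every compact convex set with nonempty interior.

\begin{lemma}[\citealp{kovari1967,beckermann2005}]
\label{lem:faber}
Let $k\geq1$. For $w\notin\Omega$, $|\mathcal F_k(w)-\varphi(w)^k|\leq1$. If the
numerical range $\{v^*Av:\|v\|_2=1\}$ of a matrix $A$ lies in $\Omega$, then
$\|\mathcal F_k(A)\|_2\leq2$.
\end{lemma}

\begin{theorem}
\label{thm:notarget}
For every $\gamma\in(0,1)$, $\kappa>1$ and $k\geq1$,
\[
e^{-k\tau}\leq\mathcal E_k^\td\leq3\sqrt\kappa\,e^{-k\tau}.
\]
\end{theorem}
\begin{proof}
Let $f$ be a polynomial of degree at most $k$ with $f(0)=1$. The function
$f/\varphi^k$ is analytic outside $\Omega$, including at infinity. The maximum
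principle gives $\max_\Omega|f|\geq e^{-k\tau}$. The lower bound now follows from
\Cref{prop:reduction}.

For the upper bound, let $v$ be a complex unit vector and put $h=v^*Gv$. By
\Cref{lem:contraction}, $|v^*Av-h|\leq\gamma h$, so the numerical range of $A$
lies in $\Omega$. If $e^{k\tau}\leq3$, the output $0$ suffices. Otherwise, put
$f=\mathcal F_k/\mathcal F_k(0)$. It has real coefficients because $\Omega$ is
symmetric about the real axis. By \Cref{lem:faber},
\[
\|f(A)\|_2\leq\frac2{e^{k\tau}-1}\leq3e^{-k\tau}.
\]
Write $f(w)=1-wQ(w)$. The vector $Q(A)b$ can be computed with $k$ queries, since
$b=g(0;0)$ and $Av=b-g(v;v)$. Its error is $-f(A)\theta^\star$. Passing from
$\|\cdot\|_2$ to $\|\cdot\|_G$ costs a factor of at most $\sqrt\kappa$.
\end{proof}

The two minimax rates can now be compared.

\begin{corollary}
\label{cor:complexity}
Let $1/2\leq\gamma<1$, $\kappa>1$ and $0<\epsilon\leq1/2$. With universal
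constants,
\[
N^\full(\epsilon),\ N^\tar(\epsilon)
=\Theta\Bigl(\frac{\sqrt\kappa}{1-\gamma}\log\frac1\epsilon\Bigr).
\]
If also $\epsilon\leq1/(2\kappa)$, then
\[
N^\td(\epsilon)=\Theta\Bigl(\frac{\kappa^\nu}{1-\gamma}\log\frac1\epsilon\Bigr).
\]
The lower bound on $N^\td(\epsilon)$ does not need the additional restriction.
\end{corollary}
\begin{proof}
We have $\log(1/r)=2\operatorname{artanh}x$ with
$x=(1-\gamma)/((1+\gamma)\sqrt\kappa)\leq1/3$, and $\sqrt{2+2/\gamma}\leq\sqrt6$.
The first claim follows from \Cref{thm:lower}.

Next, $K^\nu\geq\sqrt2$, so \Cref{lem:green} gives $\tau=\Theta(K^{-\nu})$. Since
$1-\nu\leq\frac2\pi\arccos\gamma\leq\sqrt{1-\gamma}$, we have
$e^{-2/e}\leq(1-\gamma)^{1-\nu}\leq1$. Thus
$K^\nu=\Theta(\kappa^\nu/(1-\gamma))$. \Cref{thm:notarget} gives
\[
\tau^{-1}\log(1/\epsilon)\leq N^\td(\epsilon)
\leq\lceil\tau^{-1}\log(3\sqrt\kappa/\epsilon)\rceil,
\]
and the two logarithms are comparable when $\epsilon\leq1/(2\kappa)$.
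\end{proof}

\section{Conclusion}

We have determined the oracle complexity of on-policy evaluation with linear
features in both the discount factor and the feature condition number. The
minimax rate is $(\gamma+\rho)/(1+\gamma\rho)$. Geometric averaging over
hard-target periods with momentum achieves the optimal order, and the single-loop
recursion GAT-TD achieves the rate itself. Methods that see only the ordinary TD
residual are slower by a factor of order $\kappa^{\nu-1/2}$. A target parameter
thus has a provable benefit even on-policy, where TD is already stable. The
results concern the deterministic part of the error, and we make no claim about
the sample complexity of GAT-TD with noisy updates.

\appendix

\section{Proof of \texorpdfstring{\Cref{prop:reduction}}{the Reduction}}
\label{app:reduction}

\begin{proof}
Fix $\delta\in(0,1)$ and a $k$-round method with at most $J$ queries per round.

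\emph{Step 1: a block that is hard for polynomials.}
The functions $f_Q=1-h(1-\gamma z)Q$ lie in a finite-dimensional space of
continuous functions on $[\mu,L]\times\overline\D$. The unit ball of this space
in the supremum norm is equicontinuous. Hence there are finitely many points
$(h_i,z_i)\in[\mu,L]\times\D$, $i=1,\ldots,n$, such that
\[
\max_i|f_Q(h_i,z_i)|\geq E:=(1-\delta)E_k^o\qquad\text{for every }Q.
\]
The sum $\sum_iw_i|f_Q(h_i,z_i)|^2$ is convex in $Q$ and linear in the
probability vector $w$, which ranges over a compact simplex. By the minimax
theorem, there is one $w$ for which the sum is at least $E^2$ for every $Q$.

On $\C^n=\R^{2n}$, define
\[
G_0=\diag(h_i),\quad B_0=\diag(h_iz_i),\quad
\theta_0^\star=\bigl(\sqrt{w_i/h_i}\bigr)_i,\quad
b_0=(G_0-\gamma B_0)\theta_0^\star.
\]
Let $\mathcal K_t$ be the space of vectors $\diag(Q(h_i,z_i))\,b_0$, where $Q$ is
a real polynomial of degree at most $t-1$ in the symbols, and let
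$\mathcal K_0=\{0\}$. Then $\|\theta_0^\star\|_{G_0}=1$, and
\begin{equation}
\|\theta_0^\star-v\|_{G_0}\geq E\qquad\text{for every }v\in\mathcal K_k.
\label{eq:block}
\end{equation}

\emph{Step 2: hiding the block.}
Take $N+1$ copies of $\R^{2n}$, indexed by $c=0,\ldots,N$. Let $G_1$ and $B_1$
act as $G_0$ and $B_0$ on every copy. Regard $b_0$, $\theta_0^\star$ and
$\mathcal K_t$ as lying in copy $0$. For a Haar-distributed orthogonal matrix
$U$, \Cref{lem:realization} gives an instance with
\[
G=U^\top G_1U,\qquad B=U^\top B_1U,\qquad b=U^\top b_0,\qquad
\theta^\star=U^\top\theta_0^\star.
\]

Fix the seed of the method, and generate $U$ as the method runs. At each moment,
$U$ has been revealed on a subspace $S$, initially $\{0\}$. Given the history, its
restriction to $S^\perp$ is a uniformly distributed isometry onto $(US)^\perp$.
By invariance of Haar measure, this remains true after revealing the image or the
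preimage of any vector determined by the history.

In each round, first reveal the images of all queries. If a query has a nonzero
component orthogonal to $S$, the image of that component has a uniform direction
in $(US)^\perp$. Generate this direction by projecting a fresh standard Gaussian
vector onto $(US)^\perp$. Then apply the oracle for $(G_1,B_1,b_0)$ to the images,
and reveal the preimages of the results using independent randomness. These
preimages are the answers. After the last round, reveal the image of
$\widehat\theta$ in the same way as a query. This procedure uses at most $M=kJ+1$
Gaussian vectors $\xi_1,\ldots,\xi_M$ for images.

Let $\xi^{(c)}\in\R^{2nM}$ stack the components of $\xi_1,\ldots,\xi_M$ in copy
$c$, and define
\[
\mathcal N:=\bigl\{(\Lambda\xi^{(c)})_{c=0}^N:\ \Lambda\in\R^{2n\times2nM}\bigr\}.
\]
This subspace contains every $\xi_j$ and is invariant under $G_1$, $B_1$ and
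$B_1^\top$. Revealing an image adds at most one $\xi_j$ to $US$, and the oracle
maps $\mathcal K_t+\mathcal N$ into $\mathcal K_{t+1}+\mathcal N$. By induction,
$US\subset\mathcal K_t+\mathcal N$ after $t$ rounds. Consequently,
\[
U\widehat\theta=v+(\Lambda\xi^{(c)})_{c=0}^N
\]
for some $v\in\mathcal K_k$ and some $\Lambda$, both of which may be random.

\emph{Step 3: the Gaussian part does not help.}
The $\xi^{(c)}$ are independent standard Gaussian vectors whose dimension does
not depend on $N$. By the law of large numbers, for large $N$ the event
\[
\sum_{c=1}^N\xi^{(c)}\xi^{(c)\top}\succeq\delta^{-2}\xi^{(0)}\xi^{(0)\top}
\]
has probability at least $1-\delta$. The choice of $N$ does not depend on the
seed. On this event, put $\sigma=\|\Lambda\xi^{(0)}\|_{G_0}$. Whatever $\Lambda$
is, the copies $c\geq1$ contribute
$\sum_{c\geq1}\|\Lambda\xi^{(c)}\|_{G_0}^2\geq\sigma^2/\delta^2$ to the squared
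error. By \eqref{eq:block}, the error in copy $0$ is at least $E-\sigma$. Hence
\[
\|\widehat\theta-\theta^\star\|_G\geq\max\{E-\sigma,\ \sigma/\delta\}
\geq(1-\delta)E.
\]
Averaging over the seed and $U$ shows that some instance has expected error at
least $(1-\delta)^3E_k^o$, while $\|\theta^\star\|_G=1$. Let $\delta\downarrow0$.
\end{proof}

\section{Proof of \texorpdfstring{\Cref{lem:green}}{the Green Function Estimate}}
\label{app:green}

\begin{proof}
Put $\beta=\arcsin\gamma$ and $a=(1-\gamma)\mu=L/K$, and note that
$\nu(\pi-\beta)=\pi/2$. Let
\[
\Sigma:=\{0\}\cup\{w:|\arg w|\leq\beta\}
=\bigcup_{h\geq0}\{w:|w-h|\leq\gamma h\}.
\]
The function $\mathcal G=\log|\varphi|$ is the Green function of the exterior of
$\Omega$ with pole at infinity. We use the fact that enlarging a compact set
decreases this function.

\emph{Upper bound.}
Consider the lens $\mathcal L=\{w:(w-a)/(L-w)\in\Sigma\}\cup\{L\}$. We claim that
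$\mathcal L\subset\Omega$. Its vertices $a$ and $L$ lie in $\Omega$. Any other
point has the form $w=a+(L-a)v$ with $1/v\in1+\Sigma$. Thus $v\in\Sigma$ and
$|v-\frac12|\leq\frac12$.

The first property gives $h'\geq0$ with $|w-a-h'|\leq\gamma h'$. Since
$|a-\mu|=\gamma\mu$, we obtain $|w-h_1|\leq\gamma h_1$ for $h_1=\mu+h'\geq\mu$.
In particular, $w\in\Sigma$. The second property places $w$ in the disc with
diameter $[0,L]$. Hence $h_2=|w|^2/\re w$ satisfies $h_2\leq L$, and
$|w-h_2|=h_2|\sin\arg w|\leq\gamma h_2$. The set of $h$ with $|w-h|\leq\gamma h$
is an interval. It contains $h_1\geq\mu$ and $h_2\leq L$, so it meets $[\mu,L]$.
This proves the claim.

The principal power $\omega(w)=((w-a)/(w-L))^\nu$ maps the exterior of
$\mathcal L$ conformally onto the right half-plane, with $\omega(\infty)=1$. The
Green function of that exterior is therefore $\log|(1+\omega)/(1-\omega)|$. Since
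$\omega(0)=K^{-\nu}$, the upper bound follows.

\emph{Lower bound.}
The set $\Omega$ lies in $\Sigma$, in the disc $|w|\leq2L$, and in the half-plane
$\re w\geq a$. Comparison with the disc gives $\mathcal G\geq\log2$ on $|w|=4L$.
On the domain $\{|w|<4L\}\setminus\Sigma$, the function
\[
(\log2)\,\re\Bigl[\Bigl(\frac{-w}{4L}\Bigr)^\nu\Bigr]
\]
is harmonic. It vanishes on the two straight sides and is at most $\log2$ on the
arc. By the maximum principle,
\[
\mathcal G(-a)\geq(4K)^{-\nu}\log2\geq\frac{\log2}4K^{-\nu}.
\]
Finally, $\mathcal G$ is positive and harmonic on the half-plane $\re w<a$. The
map $w\mapsto(w+a)/(3a-w)$ takes this half-plane onto $\D$, sending $-a$ to $0$
and $0$ to $1/3$. Harnack's inequality gives
$\tau=\mathcal G(0)\geq\frac12\mathcal G(-a)$, and $(\log2)/8>1/12$.
\end{proof}

\end{document}
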